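# Single-Sink Buy-at-Bulk with Protection for All Concave Costs at Once

Claude

*Autonomous unpublished manuscript*

In buy-at-bulk network design with protection, each demand is carried on $k$ disjoint paths; the case $k=2$ is the 1+1 model of optical networks. We ask whether these paths can be chosen before the price of bandwidth is known. We work in undirected graphs under the uniform cost model, in which $b$ units of bandwidth on edge $e$ cost $c_ef(b)$. For a single sink and edge-disjoint paths, we show that one routing is within a constant factor of optimal for all non-decreasing concave $f$ simultaneously. The constant does not depend on $k$, and a randomized polynomial-time algorithm finds such a routing. For a single sink and node-disjoint paths the factor is $O(k^3)$, or $O(k^5\log k)$ in polynomial time. In particular, we obtain a constant-factor approximation for single-sink 1+1 protection with any number of cable types, where the best previous ratios were polylogarithmic even for a given $f$. We also show that a simultaneous guarantee must lose a factor $\Omega(\sqrt k)$ for node-disjoint paths, and a factor $\Omega(\sqrt n)$ for multi-commodity 1+1 protection on $n$ nodes.

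*Key words:* buy-at-bulk; network design; 1+1 protection; simultaneous approximation

*MSC2020 Subject Classification:* Primary: 68W25; Secondary: 90B18, 05C40

## 1. Introduction.

The routes in a transport network often outlive the equipment that carries them. Working and backup paths are provisioned once, whereas the capacities and prices of cables change with each generation of technology. Good routes depend on those prices: large cables reward detours that aggregate traffic, and small cables reward short paths. Antonakopoulos, Chekuri, Shepherd and Zhang [1] introduced buy-at-bulk network design with protection, and their single-sink algorithm builds clusters around one known cable capacity $\mu$. In this paper we ask whether that knowledge is needed. *Is there one protected routing that is nearly optimal for every cable capacity, and more generally for every form of economies of scale?*

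We now state the problem formally. We are given an undirected graph $G=(V,E)$ on $n$ nodes, possibly with parallel edges, with edge costs $c_e\ge0$. We are also given a sink $s$, a set $\mathcal T\subseteq V\setminus\{s\}$ of terminals, and a protection level $k$. Terminal $t$ has a positive integer demand $d_t$, and $D=\sum_t d_t$.

A *route* for $t$ is the edge set of $k$ paths from $t$ to $s$. Under *edge protection* the paths must be edge-disjoint, and under *node protection* they must also be internally node-disjoint. We assume that every terminal has a route. A *routing* $R$ specifies one route $R_t$ for each terminal, and it reserves bandwidth $b_e(R)=\sum_{t:\,e\in R_t}d_t$ on edge $e$.

A *cost function* is a non-decreasing concave function $f$ with $f(0)=0$. We write
$$\mathsf{cost}_f(R)=\sum_{e\in E}c_e\,f(b_e(R)),\qquad \mathrm{OPT}_f=\min_R\mathsf{cost}_f(R).$$
Up to a factor of 2, this covers the single-cable function $\lceil b/\mu\rceil$ and every uniform multi-cable function (Section 3.4). A routing $R$ is a *simultaneous $\beta$ approximation* if $\mathsf{cost}_f(R)\le\beta\,\mathrm{OPT}_f$ for all cost functions $f$.

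### 1.1 Results.

Our first result concerns edge protection. Every single-sink instance has a simultaneous $O(1)$ approximation, with a constant that is independent of $k$. A randomized algorithm finds one with high probability in expected polynomial time.

Our second result concerns node protection. Every single-sink instance has a simultaneous $O(k^3)$ approximation, and for $k\ge2$ the algorithm achieves $O(k^5\log k)$. Both factors are constant in the 1+1 model. These two results are Theorems 3.1 and 3.2. The constants are large, and we have not tried to optimize them.

To our knowledge, the results are new even when $f$ is given. The approximability of the protected problem with several cable types was left open in [1], and we know of no earlier constant ratio for its uniform single-sink case, for any $k\ge2$ or either kind of protection.

Finally, two small examples show how far the simultaneous guarantee extends (Theorems 4.1 and 4.2). Under node protection the factor must grow as $\Omega(\sqrt k)$. With general demand pairs it must grow as $\Omega(\sqrt n)$, already for $k=2$. Both bounds are unconditional, and both hold for random routings as well.

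### 1.2 Overview of algorithmic ideas.

It is enough to handle the *rent-or-buy* functions $\min\{b,M\}$ for all thresholds $M$. In the unprotected case, Goel and Post [13] select solutions for a sparse sequence of thresholds and join them with shallow-light trees [19]. Their analysis uses the fact that moving a demand a short distance changes its distance to the sink only slightly. Protection destroys this property. One end of a very cheap edge may lie on a short cycle through $s$ while the other end lies only on long ones.

We keep the sparse sequence of thresholds, but join the solutions differently. To merge a current routing $R$ with a routing $O$ that suits larger thresholds, we sample terminals and buy their routes in both $R$ and $O$. Every terminal then chooses a new route from the bought edges and *its own old route*. Loads can therefore increase only on bought edges, which preserves the guarantees already obtained for smaller thresholds.

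The main task is to show that the new routes are short. By a symmetry of the sampling, this reduces to a deterministic statement (Lemma 2.2). Roughly, if each terminal loses its own $O$-route and must borrow from the others, then the total length grows by only a constant factor, plus a constant times the length of a network that $k$-connects the terminals to the sink. Following $k$ paths to other terminals and paying for all of their routes would lose a factor of $k$. We avoid this in two steps. Flow duality shows that a terminal need only pay for the longest route that it borrows. An uncrossing argument then shows that a terminal with a long route obstructs only $O(1)$ others on average.

Under node protection we draw $k$ disjoint samples, so that any $k-1$ failures leave one sample untouched. The resulting factor of $k$ in each merge is the only source of dependence on $k$ in the existence theorem.

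### 1.3 Related work.

Without protection, Guha, Meyerson and Munagala [14] gave the first constant ratio for the uniform single-sink problem. Gupta, Kumar, Pál and Roughgarden [16] developed the sample-and-augment method that our sampling step adapts. Goel and Estrin [12] posed the simultaneous problem and obtained a ratio of $O(\log D)$, which Goel and Post [13] improved to a constant. Their theorem is the case $k=1$ of ours, with a much better constant. For general demand pairs, tree embeddings give a random routing, independent of $f$, with expected ratio $O(\log n)$ [2, 10]. Theorem 4.2 shows that this has no protected counterpart.

With protection, [1] treats $k=2$ and one cable type. It gives a constant ratio for a single sink and $O(\log^3h)$ for $h$ demand pairs. For a single sink and node protection, Chekuri and Korula [6] obtained a logarithmic ratio for rent-or-buy with fixed $k$, and a polylogarithmic ratio for $k=2$ with a fixed number of cable types. Gupta, Krishnaswamy and Ravi [15] gave a polylogarithmic ratio for uniform costs and two edge-disjoint paths. Chekuri and Jain [4] list uniform costs with $k\ge3$ as open, and in [5] they give a polylogarithmic ratio for two node-disjoint paths. The results of [5, 15] allow general demand pairs, and [5] also allows non-uniform costs. We improve on them in the uniform single-sink case only.

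Several of our tools come from work on connectivity. Lemma 2.3 is a variant of the spider decomposition of Chuzhoy and Khanna [8]. We prove it as Chekuri and Korula [7] prove that theorem, using the deletion and contraction step of Hind and Oellermann [17]. Using several terminal sets so that a small node cut misses one of them is an idea from [9]. For the polynomial-time results we use known approximation algorithms for survivable network design [11, 18, 21].

## 2. Merging two protected routings.

For $M\ge1$, we write $\mathsf{cost}_M$ and $\mathrm{OPT}_M$ for the cost and the optimum under $f(b)=\min\{b,M\}$. For a fixed routing, $\mathsf{cost}_M$ is non-decreasing in $M$ and $\mathsf{cost}_M/M$ is non-increasing. For $Y\subseteq\mathcal T$ let $R(Y)=\bigcup_{y\in Y}R_y$. We identify an edge set $J$ with the graph $(V,J)$ and write $c(J)=\sum_{e\in J}c_e$, and similarly for other edge lengths. We abbreviate $Y\cup\{y\}$ and $Y\setminus\{y\}$ by $Y+y$ and $Y-y$. Throughout,
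$$\kappa=\begin{cases}1&\text{under edge protection,}\\ k&\text{under node protection,}\end{cases}\qquad K=32\kappa .$$

The merging procedure takes two routings $R$ and $O$ and two integer thresholds $L,N\ge1$. It produces a routing $R'$ in three steps.

- **Sampling:** Form disjoint sets $X_1,\dots,X_\kappa$ of terminals. Independently of the other terminals, $t$ joins $X_i$ with probability $p_t=d_t/(L+\kappa d_t)$ for each $i$, and joins no set with probability $1-\kappa p_t$. Let $X=\bigcup_iX_i$.
- **Buying:** Let $W=R(X)\cup O(X)$.
- **Rerouting:** Let $S=\{e:b_e(O)\ge N\}$. Put $\ell_e=0$ for $e\in S$ and $\ell_e=c_e$ otherwise. For each terminal $t$, let $R'_t$ be a route of minimum $\ell$-length contained in $R_t\cup W$.

The last step is a min-cost flow computation for each terminal.

The analysis uses a notion of disjointness that covers both kinds of protection. Suppose that every node has been declared *safe* or *fragile*. The *elements* are the edges and the fragile nodes. A *fan* from a safe node $y$ to a set $Q\not\ni y$ of safe nodes is a collection of $k$ paths from $y$ to $Q$, no two of which share an element. Several of the paths may end at the same node.

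For $Y\subseteq\mathcal T$, the phrase *relative to $Y$* refers to the following declaration. Under edge protection all nodes are safe, and under node protection exactly the nodes of $Y+s$ are safe. A route for $y\in Y$ is thus a fan from $y$ to $\{s\}$ relative to $Y$. The next proposition takes us back from fans to routes.

**Proposition 2.1** *Let $t\in\mathcal T\setminus X$ and $J\subseteq E$. Suppose that for each $i$ there is a set $Q_i\subseteq X_i+s$ such that $J$ contains a fan from $t$ to $Q_i$ relative to $X_i+t$, and also a route for every node of $Q_i-s$. Then $J$ contains a route for $t$.*

*Proof.* Let $F$ be a set of at most $k-1$ failures. These are edges or, under node protection, edges and nodes other than $t$ and $s$. By Menger's theorem it suffices to show that $t$ reaches $s$ in $J$ after $F$ is deleted. Some $X_i$ is disjoint from $F$, so $F$ consists of elements relative to $X_i+t$. Hence one path of the $i$th fan avoids $F$. It ends at $s$, or at a terminal $x\notin F$ whose route has a path avoiding $F$. □

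### 2.1 Sampling.

We need two properties of the sample. The second allows us to analyze an unsampled terminal as though it had been sampled.

**Lemma 2.1** *Fix $i\in\{1,\dots,\kappa\}$.*

*(a) For every routing $R$, we have $L\cdot\mathbb E\,[c(R(X_i))]\le\mathsf{cost}_L(R)$.*

*(b) For every real function $\psi(t,Y)$, defined for $t\in\mathcal T$ and $Y\subseteq\mathcal T-t$,*
$$\mathbb E\sum_{t\in\mathcal T\setminus X}d_t\,\psi(t,X_i)=L\cdot\mathbb E\sum_{t\in X_i}\psi(t,X_i-t).$$

*Proof.* Since $p_t\le d_t/L$, edge $e$ belongs to $R(X_i)$ with probability at most $\min\{1,b_e(R)/L\}$. This gives (a).

For (b), note that $X_i-t$ is independent of the choice made by $t$. Thus $t$ contributes $d_t(1-\kappa p_t)\,\mathbb E\,\psi(t,X_i-t)$ to the left side and $Lp_t\,\mathbb E\,\psi(t,X_i-t)$ to the right side. The two coefficients are equal by the definition of $p_t$. □

### 2.2 Rerouting.

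The following lemma is our main technical tool. Its constants do not depend on $k$. Only its statement is needed for the analysis of the merge, so we postpone the proof to Section 2.3.

**Lemma 2.2** *Fix non-negative edge lengths $\ell$ and a declaration of safe and fragile nodes in which $s$ is safe. Let $Y\not\ni s$ be a set of safe nodes, and for each $y\in Y$ let $R_y$ and $O_y$ be fans from $y$ to $\{s\}$. Let $v_y$ be the minimum length of a fan from $y$ to $\{s\}$ in $R(Y)\cup O(Y-y)$. Then*
$$\sum_{y\in Y}v_y\le16\,\ell(R(Y))+6\sum_{y\in Y}\ell(O_y).$$

The first term counts each edge of $R(Y)$ once, however many of the fans $R_y$ use it. This is where economies of scale enter.

We apply the lemma to the rerouting step. Let $\Lambda=\sum_td_t\,\ell(O_t)$. By the choice of $S$,
$$\mathsf{cost}_N(O)=N\,c(S)+\Lambda. \tag{1}$$
Let $\psi(t,Y)$ be the minimum length of a fan from $t$ to $\{s\}$, relative to $Y+t$, in $R(Y+t)\cup O(Y)$.

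If $t\in X$, then $O_t\subseteq W$, and so $\ell(R'_t)\le\ell(O_t)$. If $t\notin X$, then the fans that attain $\psi(t,X_1),\dots,\psi(t,X_\kappa)$ all lie in $R_t\cup W$. Their union contains a route, by Proposition 2.1 with $Q_i=\{s\}$. Hence $\ell(R'_t)\le\sum_i\psi(t,X_i)$.

Now use Lemma 2.1(b), then Lemma 2.2 relative to $Y=X_i$, and finally Lemma 2.1(a) together with $\ell\le c$ and $Lp_t\le d_t$. We obtain
$$\begin{aligned}
\mathbb E\sum_td_t\,\ell(R'_t)&\le\Lambda+\sum_{i=1}^{\kappa}L\cdot\mathbb E\sum_{t\in X_i}\psi(t,X_i-t)\\
&\le\Lambda+\sum_{i=1}^{\kappa}\Big(16L\cdot\mathbb E\,[\ell(R(X_i))]+6L\sum_tp_t\,\ell(O_t)\Big)\\
&\le16\kappa\,\big(\mathsf{cost}_L(R)+\Lambda\big).
\end{aligned} \tag{2}$$

**Theorem 2.1** *Given routings $R,O$ and integers $L,N\ge1$, one can compute in expected polynomial time a routing $R'$ and an edge set $W$ such that:*

*(a) $R'_t\subseteq R_t\cup W$ for every terminal $t$;*

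*(b) $L\,c(W)\le K\big(\mathsf{cost}_L(R)+\mathsf{cost}_L(O)\big)$;*

*(c) $\mathsf{cost}_M(R')\le K\big(\mathsf{cost}_L(R)+\max\{1,M/N\}\,\mathsf{cost}_N(O)\big)$ for every $M\ge1$.*

*Proof.* Property (a) holds by construction. By Lemma 2.1(a) and Markov's inequality, (b) fails with probability at most $1/32$. By (2), the inequality
$$\sum_td_t\,\ell(R'_t)\le K\big(\mathsf{cost}_L(R)+\Lambda\big)$$
fails with probability at most $1/2$. Both conditions can be checked, so we repeat the procedure until both hold. Then, for every $M$,
$$\mathsf{cost}_M(R')\le M\,c(S)+\sum_td_t\,\ell(R'_t)\le K\big(\mathsf{cost}_L(R)+M\,c(S)+\Lambda\big),$$
and (c) follows from (1). □

### 2.3 Proof of Lemma 2.2.

We first establish three facts about fans. For a graph $H$, let $\widehat H$ be obtained by subdividing every edge with a new fragile node. The elements of $H$ are then the fragile nodes of $\widehat H$, and no two safe nodes of $\widehat H$ are adjacent.

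A *separation* of a graph with safe and fragile nodes is a partition $(A,C,B)$ of its nodes such that all nodes of $C$ are fragile and no edge joins $A$ to $B$. Given a set $Q$ of safe nodes, the separation *isolates* $y\in Q$ if $y\in A$ and $Q-y\subseteq B$. By Menger's theorem, $y$ has a fan to $Q-y$ in $H$ if and only if $|C|\ge k$ for every separation of $\widehat H$ that isolates $y$.

Write $\partial A$ for the set of nodes outside $A$ that have a neighbor in $A$. For two separations $(A,C,B)$ and $(A',C',B')$ we have
$$\partial(A\cap A')\subseteq(C\cap A')\cup(C\cap C')\cup(A\cap C'),$$
and similarly for the other three corners $B\cap B'$, $A\cap B'$ and $B\cap A'$. Hence the boundaries of all four corners consist of fragile nodes, and
$$\begin{aligned}|\partial(A\cap A')|+|\partial(B\cap B')|&\le|C|+|C'|,\\ |\partial(A\cap B')|+|\partial(B\cap A')|&\le|C|+|C'|.\end{aligned} \tag{3}$$

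The first fact is the variant of the spider decomposition [7, 8] mentioned earlier. We include a proof because our terminals need not be $k$-connected to a common root.

**Lemma 2.3** *Let $Q$ be a set of safe nodes and $U\subseteq Q$. If every $y\in U$ has a fan to $Q-y$ in $H$, then such fans can be chosen with total length at most $2\ell(H)$.*

*Proof.* Form a graph $\Gamma$ from $\widehat H$ by deleting each safe node outside $Q$ and making its neighbors pairwise adjacent. Call a graph *good* if every $y\in U$ has $k$ paths to $Q-y$ that share no fragile node. Then $\Gamma$ is good, and no two of its safe nodes are adjacent.

We claim that if $pq$ is an edge between two fragile nodes of such a good graph $\Gamma$, then the deletion $\Gamma-pq$ or the contraction $\Gamma/pq$ is good. Here the contracted node is fragile. Suppose that neither graph is good. Then $\Gamma-pq$ has a separation $(A,C,B)$ with $|C|\le k-1$ that isolates some $y\in U$. Likewise, $\Gamma/pq$ has a separation with at most $k-1$ middle nodes that isolates some $y'\in U$. The contracted node is one of these middle nodes, because $\Gamma$ is good. Undoing the contraction gives a separation $(A',C',B')$ of $\Gamma$ that isolates $y'$, with $p,q\in C'$ and $|C'|\le k$.

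Apply (3) in $\Gamma-pq$. No corner contains $p$ or $q$, so the corners have the same boundaries in $\Gamma$. If $y=y'$, then each of $\partial(A\cap A')$ and $\partial(B\cap B')$ separates $y$ from $Q-y$ in $\Gamma$. If $y\ne y'$, then $\partial(A\cap B')$ separates $y$ from $Q-y$, and $\partial(B\cap A')$ separates $y'$ from $Q-y'$. In both cases (3) gives $2k\le2k-1$. This contradiction proves the claim.

By repeated deletion and contraction we reach a good graph in which every edge joins a fragile node to a node of $Q$. For a fragile node $w$ of this graph, let $Q_w$ be its set of neighbors. Call $w$ a *hub* if $|Q_w|\ge2$. Every $y\in U$ is adjacent to at least $k$ hubs.

Each hub $w$ was contracted from a set $E_w$ of elements, and these sets are pairwise disjoint. In $\widehat H$, the set $E_w$ and its safe neighbors induce a connected subgraph that contains $Q_w$. A minimal tree connecting $Q_w$ in this subgraph has all its leaves in $Q_w$. It is therefore the subdivision of a tree $T_w$ of $H$ whose elements all belong to $E_w$.

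List $Q_w$ in the order of a depth-first traversal of $T_w$, and give each node of $Q_w$ the tree path to its cyclic successor. These paths have total length at most $2\ell(T_w)$. Every $y\in U$ receives a path from each of at least $k$ element-disjoint trees, and any $k$ of these paths form a fan. Since $\sum_w\ell(T_w)\le\ell(H)$, the lemma follows. □

The second fact says that withdrawing $z$ possible endpoints deprives at most $z$ nodes of their fans, whatever the value of $k$. It rests on the standard disjointness of minimal isolating cuts.

**Lemma 2.4** *Let $Q$ and $Z$ be disjoint sets of safe nodes, and let $U\subseteq Q$. If every $y\in U$ has a fan to $(Q-y)\cup Z$ in $H$, then all but at most $|Z|$ nodes $y\in U$ have a fan to $Q-y$ in $H$.*

*Proof.* Call $y\in U$ *deficient* if it has no fan to $Q-y$. For deficient $y$, choose a separation $(A_y,C_y,B_y)$ of $\widehat H$ that isolates $y$ with respect to $Q$. Choose it with $|C_y|$ minimum and, subject to that, with $|A_y|$ minimum. Then $|C_y|<k$. The set $A_y$ meets $Z$, since otherwise $C_y$ would separate $y$ from $(Q-y)\cup Z$.

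Let $y\ne y'$ be deficient. The corner $A_y\cap B_{y'}$ and its boundary define a separation that isolates $y$, so $|\partial(A_y\cap B_{y'})|\ge|C_y|$. Symmetrically, $|\partial(B_y\cap A_{y'})|\ge|C_{y'}|$. By (3), both inequalities are equalities. The minimality of $|A_y|$ now gives $A_y\subseteq B_{y'}$. Thus the sets $A_y$ are pairwise disjoint, and each contains a node of $Z$. □

The third fact is a triangle inequality that charges only for the worst endpoint of a fan.

**Lemma 2.5** *Let $Q\ni s$ be a set of safe nodes and $\theta\ge0$. Suppose that $H$ contains a fan of length $\varphi$ from $y$ to $Q$, and a fan of length at most $\theta$ from each $x\in Q-s$ to $\{s\}$. Then $H$ contains a fan of length at most $\varphi+\theta$ from $y$ to $\{s\}$.*

*Proof.* We turn $\widehat H$ into a directed network with unit capacities. Replace each fragile node $w$ by an arc $w^-w^+$. This arc has length $\ell_e$ if $w$ subdivides $e$, and length zero otherwise. For a safe node put $w^-=w^+=w$. Replace each edge $uw$ of $\widehat H$ by zero-length arcs $u^+w^-$ and $w^+u^-$. A fan gives a flow of value $k$ and the same length. Conversely, by integrality, a flow of value $k$ between two safe nodes gives a fan of no greater length.

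For a real potential $\pi$ on the nodes of the network, let
$$P(\pi)=\sum_{\text{arcs }uw}\max\{0,\ \pi(u)-\pi(w)-\ell_{uw}\}.$$
Summing along the paths shows that a fan of length $\lambda$ from $v$, with ends $x_1,\dots,x_k$, satisfies
$$\sum_{i=1}^k\big(\pi(v)-\pi(x_i)\big)\le\lambda+P(\pi). \tag{4}$$
By linear programming duality for min-cost flow, it suffices to prove that $k(\pi(y)-\pi(s))\le\varphi+\theta+P(\pi)$ for every $\pi$.

Let $x$ maximize $\pi$ over $Q$, and put $\tau=\pi(x)$. Write $\pi=\pi_1+\pi_2$, where $\pi_1=\min\{\pi,\tau\}$ and $\pi_2=\max\{0,\pi-\tau\}$. Along any arc, the differences of $\pi_1$ and $\pi_2$ are both non-negative or both non-positive. As lengths are non-negative, it follows that $P(\pi_1)+P(\pi_2)\le P(\pi)$.

Since $\pi_2$ vanishes on $Q$, inequality (4) gives $k\pi_2(y)\le\varphi+P(\pi_2)$. We also have $\pi_1(y)\le\pi_1(x)$ and $\pi_1(s)=\pi(s)$, so
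$$k\big(\pi_1(y)-\pi(s)\big)\le k\big(\pi_1(x)-\pi_1(s)\big)\le\theta+P(\pi_1).$$
The last step is (4) if $x\ne s$, and is trivial if $x=s$. Adding the two bounds completes the proof. □

*Proof of Lemma 2.2.* Let $H=R(Y)$. By Lemma 2.3, $H$ contains fans $F_y$ from each $y\in Y$ to $(Y-y)+s$ with $\sum_y\ell(F_y)\le2\ell(H)$. Fix $\theta>0$ and define
$$Z=\{y\in Y:\ell(O_y)>\theta\},\qquad Q=(Y\setminus Z)+s,$$
$$U=\{y\in Y\setminus Z:\ v_y>2\theta\ \text{ and }\ \ell(F_y)\le\theta/4\}.$$
We claim that $|U|\le2|Z|$.

For $y\in U$, every fan from $y$ to $Q-y$ in $H$ has length more than $\theta$. Otherwise Lemma 2.5, applied in $H\cup O(Y-y)$, would give $v_y\le2\theta$.

Now consider $H'=\bigcup_{y\in U}F_y$, which has length at most $\theta|U|/4$. By Lemma 2.4, at least $|U|-|Z|$ nodes $y\in U$ have a fan to $Q-y$ in $H'$. By Lemma 2.3, their fans can be chosen with total length at most $2\ell(H')\le\theta|U|/2$. Each of these fans is longer than $\theta$. Hence $|U|-|Z|\le|U|/2$, as claimed.

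A node $y$ with $v_y>2\theta$ lies in $Z$, lies in $U$, or has $\ell(F_y)>\theta/4$. Therefore, for every $\theta>0$,
$$\big|\{y:v_y>2\theta\}\big|\le3\,\big|\{y:\ell(O_y)>\theta\}\big|+\big|\{y:\ell(F_y)>\theta/4\}\big|.$$
Integrating over $\theta\in(0,\infty)$ yields
$$\tfrac12\sum_yv_y\le3\sum_y\ell(O_y)+4\sum_y\ell(F_y)\le3\sum_y\ell(O_y)+8\ell(H).\qquad\square$$

## 3. From two routings to all cost functions.

In this section we merge an arbitrary finite list of routings into one that is nearly as good as each of them. We begin with the usual reduction to rent-or-buy functions [12, 13].

**Proposition 3.1** *If $\mathsf{cost}_M(R)\le\beta\,\mathrm{OPT}_M$ for $M=1,\dots,D$, then $R$ is a simultaneous $\beta$ approximation.*

*Proof.* Given a cost function $f$, put $\Delta_M=f(M)-f(M-1)$ for $1\le M\le D$, and $\Delta_{D+1}=0$. The weights $w_M=\Delta_M-\Delta_{M+1}$ are non-negative, and $f(b)=\sum_Mw_M\min\{b,M\}$ for $b=0,\dots,D$. Hence
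$$\mathsf{cost}_f(R)=\sum_Mw_M\,\mathsf{cost}_M(R)\le\beta\sum_Mw_M\,\mathrm{OPT}_M\le\beta\,\mathrm{OPT}_f.\qquad\square$$

### 3.1 Choosing the thresholds.

Let $\mathcal L$ be a finite non-empty list of routings, and let $g(M)=\min_{O\in\mathcal L}\mathsf{cost}_M(O)$. The function $g(M)$ is non-decreasing, and $g(M)/M$ is non-increasing. If $g(1)=0$, some routing in $\mathcal L$ costs nothing for every $M$, and we simply return it. So assume $g(1)>0$.

We select thresholds geometrically, in the manner of [13, 14]. Let $\bar D$ be the least power of two that exceeds $D$, and let $M_0=1$. Given $M_j<\bar D$, let $M_{j+1}$ be the least power of two $M\in(M_j,\bar D]$ such that
$$g(M)\ge2K\,g(M_j)\qquad\text{and}\qquad\frac{g(M)}{M}\le\frac1{2K}\cdot\frac{g(M_j)}{M_j}. \tag{5}$$
If there is no such $M$, let $M_{j+1}=\bar D$. The sequence ends at some $M_q=\bar D$ with $1\le q\le\log_2\bar D$. Note that (5) holds for $M=M_{j+1}$ whenever $j+1<q$.

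Each interval $I_j=[M_j,M_{j+1}]$ can be served by a single routing from the list.

**Lemma 3.1** *For $0\le j<q$ there are $N_j\in\{M_j,M_{j+1}\}$ and $O^j\in\mathcal L$ such that, for all $M\in I_j$,*
$$\mathsf{cost}_M(O^j)\le\max\{1,M/N_j\}\,\mathsf{cost}_{N_j}(O^j)\le4K\,g(M).$$

*Proof.* The first inequality holds for every routing. For the second, we choose $N_j$ below and let $O^j$ attain $g(N_j)$. At $M'=M_{j+1}/2$ one of the two conditions in (5) fails. This includes the case $M'=M_j$.

If the first condition fails, then $g(M_{j+1})\le2g(M')<4Kg(M_j)\le4Kg(M)$ for $M\in I_j$. We take $N_j=M_{j+1}$.

If the second condition fails, then for $M\in I_j$,
$$\frac{g(M_j)}{M_j}<2K\,\frac{g(M')}{M'}\le4K\,\frac{g(M_{j+1})}{M_{j+1}}\le4K\,\frac{g(M)}M.$$
We take $N_j=M_j$. □

### 3.2 Existence of a simultaneous approximation.

Start with $R^0=O^0$. For $j=1,\dots,q-1$, apply Theorem 2.1 to $R^{j-1}$ and $O^j$ with $L=M_j$ and $N=N_j$. Call the resulting routing $R^j$ and the bought set $W_j$. The output is $R^{q-1}$.

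**Lemma 3.2** *For all $M\in[1,\bar D]$, we have $\mathsf{cost}_M(R^{q-1})\le27K^3g(M)$.*

*Proof.* Let $u_0=0$, and let $u_j=\mathsf{cost}_{M_j}(R^{j-1})$ for $1\le j<q$. For $0\le j<q$,
$$\mathsf{cost}_M(R^j)\le K\big(u_j+4K\,g(M)\big)\qquad\text{for all }M\in I_j. \tag{6}$$
For $j=0$ this follows from Lemma 3.1, and for $j\ge1$ from that lemma and Theorem 2.1(c).

We show by induction that $u_j\le8K^2g(M_j)$. This is clear for $j=0$. If $j+1<q$, then (6) at $M=M_{j+1}$ and the first condition in (5) give
$$u_{j+1}\le8K^3g(M_j)+4K^2g(M_{j+1})\le8K^2g(M_{j+1}).$$
Substitute this bound into (6) and into Theorem 2.1(b), using Lemma 3.1 for the latter. Since $8K^3+4K^2\le9K^3$, we get
$$\mathsf{cost}_M(R^j)\le9K^3g(M)\quad(M\in I_j),\qquad c(W_j)\le9K^3\,\frac{g(M_j)}{M_j}\quad(1\le j<q). \tag{7}$$

Now fix $j$ and $M\in I_j$. By Theorem 2.1(a), an edge outside $W_{j+1}\cup\dots\cup W_{q-1}$ carries no more bandwidth in $R^{q-1}$ than in $R^j$. Any other edge $e$ contributes at most $Mc_e$ to the cost. Thus
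$$\mathsf{cost}_M(R^{q-1})\le\mathsf{cost}_M(R^j)+M\sum_{i=j+1}^{q-1}c(W_i).$$
By the second condition in (5), the bounds on $c(W_i)$ in (7) decrease by a factor of at least 2 from one index to the next. The sum is therefore at most $18K^3g(M_{j+1})/M_{j+1}\le18K^3g(M)/M$. Together with the first bound in (7), this proves the lemma. □

Take $\mathcal L$ to contain an optimal routing for each $M=1,\dots,D$. Then $g(M)=\mathrm{OPT}_M$ for these $M$, and Proposition 3.1 gives the following.

**Theorem 3.1** *Every single-sink instance has a simultaneous $27(32\kappa)^3$ approximation. This factor is an absolute constant under edge protection, and is $O(k^3)$ under node protection.*

### 3.3 Finding a simultaneous approximation.

The merges take expected polynomial time, so it remains to compute a good list. Consider the problem of finding a cheapest edge set that contains a route for each terminal of a given set. Let $\alpha$ be a ratio achievable for it in polynomial time. We may take:

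- $\alpha=2$ under edge protection, for every $k$ (Jain [18]);
- $\alpha=2$ under node protection with $k\le2$ (Fleischer, Jain and Williamson [11]);
- $\alpha=O(k\log k)$ under node protection with $k\ge2$ (Nutov [21]).

The next lemma is a routine application of sample-and-augment [16]; see [6] for an earlier use of that method with protection.

**Lemma 3.3** *For each integer $M\ge1$, a randomized polynomial-time algorithm finds a routing $O$ with $\mathbb E\,[\mathsf{cost}_M(O)]\le(\alpha+2)\kappa\,\mathrm{OPT}_M$.*

*Proof.* Sample $X_1,\dots,X_\kappa$ as in Section 2, with $L=M$. Compute an $\alpha$-approximate cheapest edge set $H$ that contains a route for every terminal of $X$. Let $O_t$ be a route for $t$ that minimizes $c(O_t\setminus H)$. Then
$$\mathsf{cost}_M(O)\le M\,c(H)+\sum_{t\in\mathcal T\setminus X}d_t\,c(O_t\setminus H).$$
Let $R^*$ attain $\mathrm{OPT}_M$. We have $c(H)\le\alpha\,c(R^*(X))$. By Lemma 2.1(a), the first term has expectation at most $\alpha\kappa\,\mathrm{OPT}_M$.

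For the second term, let $\psi(t,Y)$ be the minimum cost of a fan in $G$ from $t$ to $Y+s$, relative to $Y+t$. Proposition 2.1 with $Q_i=X_i+s$ shows that $c(O_t\setminus H)\le\sum_i\psi(t,X_i)$ for $t\notin X$. Lemma 2.3, applied in $R^*(X_i)$, gives $\sum_{t\in X_i}\psi(t,X_i-t)\le2c(R^*(X_i))$. By both parts of Lemma 2.1, the second term has expectation at most $2\kappa\,\mathrm{OPT}_M$. □

For each $M\in\{1,2,4,\dots,\bar D\}$, run this algorithm $O(\log n+\log\bar D)$ times and put the best outcome in $\mathcal L$. With high probability, $g(M)\le2(\alpha+2)\kappa\,\mathrm{OPT}_M$ for all these $M$. Rounding any other threshold up to a power of two loses at most a further factor of 2. By Lemma 3.2 and Proposition 3.1, the merged routing is a simultaneous $O(\alpha\kappa^4)$ approximation.

**Theorem 3.2** *For single-sink instances, a randomized algorithm with expected polynomial running time finds, with high probability, a simultaneous $\beta$ approximation. Under edge protection $\beta=O(1)$, independently of $k$. Under node protection with $k\ge2$, $\beta=O(k^5\log k)$. In particular, $\beta=O(1)$ in both versions of the 1+1 model.*

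### 3.4 Extension to cable costs.

Let $f(b)$ be the price of a cheapest combination of cables, from any fixed catalogue, with total capacity at least $b$. This function need not be concave, but it is non-decreasing and sub-additive, and $f(0)=0$. For any function with these three properties, define $\hat f(0)=0$ and
$$\hat f(b)=\min_{M\in\{1,\dots,D\}}f(M)\,(1+b/M)\qquad(b>0).$$
Then $\hat f$ is a cost function in our sense. For $b\in\{1,\dots,D\}$ we have $f(b)\le\lceil b/M\rceil f(M)$ for every $M$, so $f(b)\le\hat f(b)$. Taking $M=b$ gives $\hat f(b)\le2f(b)$.

**Corollary 3.1** *At the price of a factor of 2, the single-sink routings of Theorems 3.1 and 3.2 satisfy their guarantees for all non-decreasing sub-additive $f$ with $f(0)=0$. This includes all single-cable and uniform multi-cable costs.*

## 4. Limits of simultaneous approximation.

Both examples in this section have unit demands and use only the functions $\min\{b,1\}$ and $b$. These are the single-cable costs with capacities $D$ and $1$, so the bounds apply even when the cable capacity is the only unknown. For a random routing, we compare its expected cost under each function with the optimum for that function. Parallel edges can be removed from the examples by subdivision.

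### 4.1 Node protection.

We use free paths to occupy nodes, a device known from hardness reductions for node connectivity [20].

**Theorem 4.1** *For every $k\ge2$ there is a node-protected single-sink instance on which every routing, deterministic or random, has ratio at least $\frac12\sqrt{k-1}$ for one of the functions $\min\{b,1\}$ and $b$.*

*Proof.* Let $m=k-1$. Take a clique of zero-cost edges on $s$ and terminals $t_1,\dots,t_m$. For each $i$, add a second edge $e_i$ from $t_i$ to $s$, of cost 1. Add a node $u$, joined to every terminal at zero cost and joined to $s$ by an edge $e_0$ of cost $\sqrt m$.

At most $m-1$ of the $m+1$ paths of $t_i$ meet another terminal. The only paths that meet no other terminal are the free edge $t_is$, the edge $e_i$, and the path $t_i,u,s$. Hence every route for $t_i$ contains $e_i$ or $e_0$. Conversely, either of these edges forms a route together with zero-cost edges. The optimum is therefore at most $\sqrt m$ under $\min\{b,1\}$, and at most $m$ under the linear function.

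Let $z$ be the expected number of terminals $t_i$ whose route contains $e_i$. The expected costs under the two functions are at least $z$ and $(m-z)\sqrt m$, respectively. The two ratios thus sum to at least $\sqrt m$. □

### 4.2 Multi-commodity demands.

In the multi-commodity problem, each demand has its own pair of endpoints. Routes and costs are defined as before. The obstruction below is akin to the lower bound for light fault-tolerant spanners in [3].

**Theorem 4.2** *For every $n\ge3$ there is a multi-commodity instance on $n$ nodes with $k=2$ that has the following property under either kind of protection. Every routing, deterministic or random, has ratio at least $\frac14\sqrt n$ for one of the functions $\min\{b,1\}$ and $b$.*

*Proof.* Take a cycle $v_1,\dots,v_n$ of unit-cost edges, with indices modulo $n$. For each $i$, add a parallel edge $e_i$ of cost $\sqrt n$ between $v_i$ and $v_{i+1}$, and a unit demand between the same two nodes.

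Routing every demand on the two arcs of the cycle costs $n$ under $\min\{b,1\}$. Routing every demand on its two parallel edges costs $n(1+\sqrt n)\le2n^{3/2}$ under the linear function.

A route for demand $i$ that avoids $e_i$ has a path going around the cycle, so its edges cost at least $n$ in total. Let $z$ be the expected number of demands $i$ whose route contains $e_i$. If $z\ge n/2$, the expected cost under $\min\{b,1\}$ is at least $n^{3/2}/2$. Otherwise, the expected linear cost is at least $n^2/2$. □

## 5. Conclusions.

With a single sink and uniform costs, protected routes can be fixed without knowing the cables that will be installed on them. The loss is a constant factor for any number of edge-disjoint paths, and for any fixed number of node-disjoint paths. With general demand pairs, the same policy can lose a polynomial factor.

Several questions remain. Under node protection, the best simultaneous factor lies between $\Omega(\sqrt k)$ and $O(k^3)$. Our algorithm is randomized, and its constants are far from those known for $k=1$. We have also assumed a common protection level. If terminals ask for different levels, each level can be routed separately, at an extra factor equal to the number of distinct levels. We do not know whether that factor can be avoided under edge protection.

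## References

[1] S. Antonakopoulos, C. Chekuri, B. Shepherd, and L. Zhang, *Buy-at-bulk network design with protection*, Mathematics of Operations Research **36** (2011), 71–87.

[2] B. Awerbuch and Y. Azar, *Buy-at-bulk network design*, Proceedings of IEEE FOCS, 1997, pp. 542–547.

[3] G. Bodwin, M. Dinitz, A. Koranteng, and L. Wang, *Light edge fault tolerant graph spanners*, arXiv:2502.10890, 2025.

[4] C. Chekuri and R. Jain, *Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing*, Proceedings of ESA, 2024; arXiv:2404.16725.

[5] C. Chekuri and R. Jain, *A polylogarithmic approximation for buy-at-bulk network design with protection*, Proceedings of ACM STOC, 2026.

[6] C. Chekuri and N. Korula, *Single-sink network design with vertex connectivity requirements*, Proceedings of FSTTCS, 2008.

[7] C. Chekuri and N. Korula, *A graph reduction step preserving element-connectivity and applications*, Proceedings of ICALP, 2009; arXiv:0902.2795.

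[8] J. Chuzhoy and S. Khanna, *Algorithms for single-source vertex connectivity*, Proceedings of IEEE FOCS, 2008.

[9] J. Chuzhoy and S. Khanna, *An $O(k^3\log n)$-approximation algorithm for vertex-connectivity survivable network design*, Proceedings of IEEE FOCS, 2009, pp. 437–441.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, Journal of Computer and System Sciences **69** (2004), 485–497.

[11] L. Fleischer, K. Jain, and D. P. Williamson, *Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems*, Journal of Computer and System Sciences **72** (2006), 838–867.

[12] A. Goel and D. Estrin, *Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk*, Proceedings of ACM-SIAM SODA, 2003, pp. 499–505.

[13] A. Goel and I. Post, *One tree suffices: A simultaneous $O(1)$-approximation for single-sink buy-at-bulk*, Proceedings of IEEE FOCS, 2010; arXiv:1004.2291.

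[14] S. Guha, A. Meyerson, and K. Munagala, *A constant factor approximation for the single sink edge installation problem*, SIAM Journal on Computing **38** (2009), 2426–2442.

[15] A. Gupta, R. Krishnaswamy, and R. Ravi, *Tree embeddings for two-edge-connected network design*, Proceedings of ACM-SIAM SODA, 2010.

[16] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden, *Approximation via cost sharing: Simpler and better approximation algorithms for network design*, Journal of the ACM **54** (2007), Article 11.

[17] H. R. Hind and O. Oellermann, *Menger-type results for three or more vertices*, Congressus Numerantium **113** (1996), 179–204.

[18] K. Jain, *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica **21** (2001), 39–60.

[19] S. Khuller, B. Raghavachari, and N. Young, *Balancing minimum spanning trees and shortest-path trees*, Algorithmica **14** (1995), 305–321.

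[20] Y. Lando and Z. Nutov, *Inapproximability of survivable networks*, Theoretical Computer Science **410** (2009), 2122–2125.

[21] Z. Nutov, *Approximating minimum-cost connectivity problems via uncrossable bifamilies*, ACM Transactions on Algorithms **9** (2012), Article 1.
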